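# Matching a Desired Causal State with Two Experiments per Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal mean matching asks for the shift intervention that moves a system of $p$ variables to a prescribed mean when the causal graph is unknown. If this intervention has $k$ targets, the best published strategy uses $O(k\log p\log\omega)$ single-node experiments in expectation, where $\omega$ is the clique number. It requires an acyclic graph without hidden confounders. We show that in linear systems the size of the graph plays no role. If total effects do not cancel, a deterministic polynomial-time strategy finds the intervention with at most $2k-1$ single-node experiments. The same strategy handles feedback and hidden confounding, at one extra experiment for each variable in a strongly connected component of a target and one for each variable in a district of a target. These bounds are optimal up to a constant factor. We also determine the cost of cancellation. On acyclic graphs of in-degree $d$ with arbitrary weights, $\Theta(kd)$ experiments are necessary and sufficient. Without a degree bound, two targets can already force $\Omega(\sqrt p)$ experiments, even for randomized strategies that observe every distribution exactly.

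## 1 Introduction

Suppose a laboratory has expression profiles of two cell types and wants to convert the first into the second. Thousands of genes differ between them, but a handful of perturbations may produce the whole difference. The regulatory network is unknown, contains feedback, and is only partly measured. Does the number of experiments needed depend on the handful, or on the thousands?

Zhang, Squires and Uhler (2021) formalized this task as *causal mean matching*. They reduced it to finding source nodes in an essential graph. On a complete graph, a deterministic strategy that works from edge orientations needs $p-1$ single-node experiments to find even one source. Shiragur, Zhang and Uhler (2023) used randomization to solve the matching problem with $O(k\log p\log\omega)$ experiments in expectation. Both works assume acyclicity, no hidden confounding, faithfulness and noiseless data. The first lists cycles, confounding and noise among its open directions.

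**Contributions.** We determine the cost of mean matching in linear systems up to constant factors. Our strategies use the numerical values of the covariance matrix and the desired mean, and they never learn an essential graph.

| Linear system | Experiments that suffice | Worst-case lower bound |
|---|---|---|
| Acyclic, unconfounded, no cancellation | $2k-1$ | $k$ |
| Cycles and confounding, no cancellation | $k_{\rm dis}+k_{\rm scc}-1$ | $\Omega(k_{\rm dis})$ and $\Omega(k_{\rm scc})$ |
| Acyclic, unconfounded, any weights, in-degree $d$ | $k(d+1)$ | $\Omega(kd)$ |
| Acyclic, unconfounded, any weights | $p$ | $\Omega(\sqrt{kp})$; $\Omega(p)$ if deterministic |

Here $k_{\rm dis}$ and $k_{\rm scc}$ count the variables in the districts and in the strongly connected components of the targets. The last two rows assume $k\ge2$.

The upper bounds rest on one observation, developed in Sections 3 and 4. We can always compute a node that lies downstream of one target and upstream of another, or is itself a target. An experiment on this node halves nothing in the graph, but it splits the set of targets. A set of size $k$ can be split only $k-1$ times. The argument remains valid with polynomially many samples.

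The lower bounds in Section 5 must hold against strategies that use numerical information. We construct large families of Gaussian systems that have the same observational law and the same desired mean. In each system two shifts reach that mean, and almost no experiment reveals which two.

### 1.1 Related Works

**Causal Matching.** The two works above allow nonlinear mechanisms, so our results improve on theirs only for linear systems. There is no conflict with the lower bound of Zhang et al. (2021), which concerns strategies that see only graphical information. Zhang et al. (2023) study mean matching in the linear model with a known graph and unknown weights.

**Root Cause Analysis.** The targets can be viewed as the root causes of a mean shift. Li et al. (2025) identify a single root cause in a linear acyclic model without knowing the graph. For several root causes, Guo et al. (2026) give a non-identifiable example and prove identifiability under a condition on the shift values.

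The closest work is Schkoda and Janzing (2026). They observe that the precision matrix maps the shift to a vector supported on the root causes and their parents. Intersecting this support with the shifted variables gives a shortlist, also under cycles and confounding. Our first experiment is chosen from their shortlist, and our Theorem 2 is an adaptive version of it that needs no genericity. The shortlist can contain nearly all variables when $k=2$. The splitting argument and the lower bounds are the new parts of this paper.

**Search and Sparse Recovery.** Our algorithm alternates selection and projection, as orthogonal matching pursuit does (Pati et al., 1993). Here, however, each dictionary column costs an experiment. The last step of our lower bounds is a hidden-path argument in the style of Aldous (1983).

## 2 Problem Setup

Under a shift intervention $a\in\mathbb R^p$, the variables satisfy
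$$X=BX+\varepsilon+a .$$
The matrix $B$ has zero diagonal, and the causal graph has an edge $u\to v$ when $B_{vu}\ne0$. Cycles are allowed. The noise $\varepsilon$ has any law with a positive definite covariance $\Omega$. Off-diagonal entries of $\Omega$ represent hidden confounding.

Put $W=\mathrm{Id}-B$. We assume that every principal submatrix of $W$ is invertible, so that the system stays solvable when any variables are held fixed (compare Hyttinen et al., 2012). This is automatic for acyclic graphs. The matrix of *total effects* is $A=W^{-1}$, and the observational covariance is $\Sigma=A\Omega A^\top$.

Let $\delta$ be the desired mean minus the observational mean. The unique *matching intervention* is $a^*=W\delta$. Its *targets* are $I^*=\operatorname{supp}a^*$, and $k=|I^*|\ge1$.

A strategy is given $\Sigma$ and $\delta$, but not $B$, $\Omega$ or $k$. An *experiment* shifts one node $v$ and reveals the resulting change of mean, that is, the column $A_{\cdot v}$. The goal is to output $a^*$ after few adaptively chosen experiments. If an experiment may shift $S$ nodes, our upper bounds still apply. Our lower bounds lose at most a factor $S$, by linearity.

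Every node counts as its own ancestor and descendant. A set is *ancestral* if it contains all ancestors of its members. The *districts* are the connected components of the graph joining $u$ and $v$ when $\Omega_{uv}\neq0$. Let $\operatorname{dis}(I^*)$ be the union of the districts that meet $I^*$, and let $\operatorname{scc}(I^*)$ be the union of the strongly connected components that meet $I^*$. Their sizes are $k_{\rm dis}$ and $k_{\rm scc}$.

A *DAG model* has an acyclic graph and diagonal $\Omega$. In a DAG model, $k_{\rm dis}=k_{\rm scc}=k$.

## 3 Identifiability

This section describes what is known about $I^*$ after experiments on a set $E$ of nodes. Appendix A contains the proofs.

### 3.1 Two Residuals

The matrix $A_{EE}$ is invertible by Jacobi's identity for complementary minors. Shift the nodes of $E$ so that their own means take the desired values. The remaining error is the *primal residual*
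$$z=\delta-A_{\cdot E}A_{EE}^{-1}\delta_E .\tag{1}$$

**Lemma 1.** *For every ancestral set $U$, we have $z_U=0$ if and only if $I^*\cap U\subseteq E$. In particular, if $z_w\neq0$, then $w\notin E$ and $w$ has an ancestor in $I^*\setminus E$.*

Next fix a set $U$ and let $H=A_{U,E\cap U}$. The *dual residual* on $U$ is
$$y^U=\Sigma_{UU}^{-1}(\delta_U-H\hat c),\qquad \hat c=\arg\min_c\,(\delta_U-Hc)^\top\Sigma_{UU}^{-1}(\delta_U-Hc).\tag{2}$$
Throughout, $M_{UU}^{-1}$ denotes the inverse of the submatrix $M_{UU}$.

**Lemma 2.** *Let $U$ be ancestral.*

*(a) If $y^U_w\ne0$, then $w$ or one of its children belongs to $\operatorname{dis}(I^*)\cap U$.*

*(b) If $z_U\neq0$, then $\sum_{w\in U}z_wy^U_w>0$.*

Both residuals can be computed from the data. We call $z_wy_w^U$ the *score* of $w$ in $U$. A node with nonzero score has a target upstream and a member of $\operatorname{dis}(I^*)$ downstream. Part (b) guarantees that such a node exists, whatever the shift values are.

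### 3.2 Total-Effect Faithfulness

Our first strategy reads the descendants of a node from an experiment on it.

**Assumption 1 (No cancellation).** *$A_{uv}\ne0$ whenever $u$ is a descendant of $v$.*

For any graph, this holds for almost all edge weights. Indeed, $A_{uv}$ is a rational function of the weights, and it is nonzero when only the weights along one path from $v$ to $u$ are nonzero.

In a Gaussian DAG model the assumption follows from ordinary faithfulness, because $A_{uv}$ is the coefficient of $X_v$ in the regression of $X_u$ on $X_v$ and the parents of $v$. It places no condition on $a^*$. In particular, we do not need the mean interventional faithfulness of Zhang et al. (2021).

## 4 Algorithms

**Warm-up: Splitting the Targets.** Consider a DAG model that satisfies Assumption 1. Choose $w$ with $\delta_w(\Sigma^{-1}\delta)_w\neq0$. If $w$ is not a target, Lemmas 1 and 2 give a target strictly upstream of $w$ and another strictly downstream. An experiment on $w$ reveals its descendants, so it separates these two targets.

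The non-descendants of $w$ form an ancestral set, which is itself a linear system. We can solve that system first and then continue downstream. Every experiment either hits a target or separates two targets.

### 4.1 Two Strategies

The general algorithm keeps an ordered partition of the nodes into *cells*. A *prefix* is the union of the first few cells.

> **Algorithm 1: Mean matching from residuals**
>
> **Input:** $\Sigma$ and $\delta$.
>
> 1. Start with $E=\varnothing$ and the single cell $[p]$.
> 2. Compute $z$ by (1). If $z=0$, output the intervention with values $A_{EE}^{-1}\delta_E$ on $E$ and zero elsewhere.
> 3. Let $\Gamma$ be the first cell with $z_\Gamma\ne0$. Let $U$ be the prefix ending with $\Gamma$.
> 4. Compute $y^U$ by (2), and choose $w\in U$ with $z_wy^U_w>0$.
> 5. Experiment on $w$ and add it to $E$.
> 6. (`Split` only.) With $D=\operatorname{supp}A_{\cdot w}$, replace $\Gamma$ by $\Gamma\setminus D$ followed by $\Gamma\cap D$, omitting empty cells.
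> 7. Return to step 2.

**Split Strategy.** `Split` performs step 6 and relies on Assumption 1.

**Screen Strategy.** `Screen` omits step 6, so $U=[p]$ throughout. It needs no faithfulness assumption.

Each iteration takes $O(p^3)$ arithmetic operations. Any output is correct, since $z=0$ says that the output produces the change of mean $\delta$.

**Example 1.** Let $X_1=\varepsilon_1$, $X_2=X_1+\varepsilon_2$ and $X_3=X_2-X_1/2+\varepsilon_3$, with independent noises of variances $2$, $1$ and $1/2$. Let $\delta=(1,1,0)$. Then $\Sigma^{-1}\delta=(0,1,-1)$, so `Split` experiments on node 2. This node is not a target, but it produces the cells $\{1\}$ and $\{2,3\}$. Experiments on nodes 1 and 3 follow, and the output is $a^*=(1,0,-1/2)$.

## 5 Theoretical Results

We begin with what any strategy must pay under Assumption 1.

**Lemma 3.** *Consider Gaussian systems that satisfy Assumption 1, and let $k\geq1$.*

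*(a) Every correct deterministic strategy uses at least $k$ experiments on some DAG model with $k$ targets.*

*(b) Let $m\ge5$. A randomized strategy that finds $I^*$ with probability at least $2/3$ needs $\Omega(km)$ experiments in expectation, in the worst case over each of two classes: acyclic systems with $k$ targets and $k_{\rm dis}=km$, and unconfounded systems with $k$ targets and $k_{\rm scc}=km$.*

Our main theorem matches these bounds up to a constant factor.

**Theorem 1.** *Under Assumption 1, `Split` finds the matching intervention with at most $k_{\rm dis}+k_{\rm scc}-1$ experiments. In a DAG model it uses at most $2k-1$.*

Thus confounding and feedback cost nothing unless they involve a target. Without Assumption 1, we also pay for parents.

**Theorem 2.** *In every linear system of Section 2, `Screen` finds the matching intervention. It experiments only on members of $\operatorname{dis}(I^*)$ and their parents, at most once each. In a DAG model whose targets have at most $d$ parents each, it uses at most $k(d+1)$ experiments.*

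For a DAG model with $k=1$, only the target has a nonzero score, so one experiment suffices whatever $d$ is. From two targets on, the factor $d$ is unavoidable.

**Theorem 3.** *Let $k\geq2$ and $h=\lfloor k/2\rfloor$. Consider Gaussian DAG models with at most $k$ targets. Allow the strategy to know $k$ and to see all observational and experimental distributions exactly.*

*(a) For $n\ge2$, a deterministic strategy needs $h(n-1)$ experiments to find $I^*$ on some model with $p=h(2n+1)$ and in-degree at most $2n$.*

*(b) For $m\geq5$, a randomized strategy that finds $I^*$ with probability at least $2/3$ needs $h(m-4)/12$ experiments in expectation, in the worst case over each of the following classes:*

1. *models with $p=h(2m^2+1)$;*
2. *models with $p\le3hm^3$ in which every target has at most $m$ parents;*
3. *models with $p\le h\,m^{O(m)}$ in which every node has at most $5m$ parents.*

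**Corollary 1.** *On DAG models with at most $k\geq2$ targets and in-degree at most $d\geq25$, the optimal number of experiments is $\Theta(kd)$, with or without randomization. For each fixed $p\geq5$, the deterministic optimum is $\Theta(\min\{p,kd\})$. Without a degree bound, randomized strategies need $\Omega(\sqrt{kp})$ experiments whenever $p\ge26k$.*

For two targets, Assumption 1 therefore makes the difference between three experiments and $\Omega(\sqrt p)$.

Finally, the upper bounds do not require exact data. All norms below are Euclidean or spectral.

**Proposition 1.** *Let the noise be Gaussian, and let $\kappa\geq2$ and $\rho>0$ be known. Suppose that:*

- *$\|W\|$, $\|\Omega\|$, $\|\Omega^{-1}\|$, $\|\delta\|$ and all $\|W_{FF}^{-1}\|$ are at most $\kappa$;*
- *$|a^*_v|\ge\rho$ for every $v\in I^*$;*
- *for `Split` only, $|A_{uv}|\ge\rho$ whenever $u$ is a descendant of $v$.*

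*Use $\operatorname{poly}(p,\kappa,1/\rho,1/\epsilon,\log(1/\gamma))$ observational samples, and as many per experiment. With probability at least $1-\gamma$, thresholded versions of the two strategies obey the bounds of Theorems 1 and 2 and return $\hat a$ with $\|\hat a-a^*\|\le\epsilon$.*

Appendices B to D prove these results.

## 6 Discussion

In a linear system without cancellation, the number of experiments needed to reach a desired mean depends only on the intervention being sought. It is governed by the targets and by the variables tied to them through confounding or feedback. When effects may cancel, the parents of the targets must be paid for as well.

**Limitations and Future Work.** Our proofs use linearity and exact sparsity of $a^*$. We do not know whether $O(k)$ experiments suffice for a natural class of nonlinear systems. Two quantitative gaps remain. The optimum for DAG models under Assumption 1 lies between $k$ and $2k-1$. With neither that assumption nor a degree bound, the randomized optimum lies between $\Omega(\sqrt{kp})$ and $p$. We have not optimized the sample size in Proposition 1, and we report no simulations.

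## Appendix A. Proof of Identifiability

*Proof of Lemma 1.* Let $F=[p]\setminus E$. By (1), $z_E=0$ and $Wz-a^*$ is supported on $E$. Hence $W_{FF}z_F=a^*_F$.

If $U$ is ancestral, the rows of $W$ indexed by $U$ vanish outside $U$. Therefore
$$W_{U\cap F,\,U\cap F}\;z_{U\cap F}=a^*_{U\cap F}.$$
The matrix on the left is invertible, which gives the equivalence. For the last claim, let $U$ be the set of ancestors of $w$. ∎

*Proof of Lemma 2.* Since $U$ is ancestral, $W$ is block triangular. Thus
$$A_{U,[p]\setminus U}=0,\qquad A_{UU}=W_{UU}^{-1},\qquad \Sigma_{UU}=A_{UU}\Omega_{UU}A_{UU}^\top,\qquad \delta_U=A_{UU}a^*_U .$$
Extend $\hat c$ by zeros to $U$, and put $b=a^*_U-\hat c$ and $g=\Omega_{UU}^{-1}b$. Then $\delta_U-H\hat c=A_{UU}b$ and $y^U=W_{UU}^\top g$. The normal equations of (2) read
$$0=H^\top y^U=g_{E\cap U}.$$

(a) Let $O=U\setminus\operatorname{dis}(I^*)$. The entries of $\Omega$ between $O$ and $U\setminus O$ vanish, so $g_O=\Omega_{OO}^{-1}b_O$. The vector $b_O$ is supported on $E$, because $a^*_O=0$, while $g_O$ vanishes on $E$. Hence $b_O^\top\Omega_{OO}^{-1}b_O=0$, and so $g_O=0$.

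If $y_w^U=\sum_{j\in U}W_{jw}g_j$ is nonzero, some $j\in\operatorname{dis}(I^*)\cap U$ has $W_{jw}\ne0$. This $j$ is $w$ or a child of $w$.

(b) The columns of $A$ indexed by $E\setminus U$ vanish on $U$. So $z_U-A_{UU}b$ lies in the range of $H$, which is orthogonal to $y^U$. Therefore
$$z_U^\top y^U=b^\top\Omega_{UU}^{-1}b.\tag{3}$$
By Lemma 1 there is a target $v\in U\setminus E$. Since $b_v=a^*_v\neq0$, the right side is positive. ∎

## Appendix B. Proof of Upper Bounds

*Proof of Theorem 1.* We show by induction that every prefix is ancestral. This holds at the start.

Consider an iteration, and let $U_0=U\setminus\Gamma$ be the preceding prefix. Lemma 2(b) shows that step 4 finds a node $w$. Since $z_{U_0}=0$ and $z_E=0$, we have $w\in\Gamma\setminus E$.

By Assumption 1, $D$ is the set of descendants of $w$. It is disjoint from $U_0$, because $U_0$ is ancestral and does not contain $w$. So the only new prefix is $U\setminus D$, which is ancestral. This completes the induction.

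Each iteration provides two nodes of $\operatorname{dis}(I^*)$ in the cell $\Gamma$.

- By Lemma 1, $w$ has an ancestor $i\in I^*\setminus E$. It lies in $U$, since $U$ is ancestral. It does not lie in $U_0$, since $z_{U_0}=0$ implies $I^*\cap U_0\subseteq E$. Thus $i\in\Gamma$.
- By Lemma 2(a), there is a node $j\in\operatorname{dis}(I^*)\cap U\cap D$. Since $D$ misses $U_0$, we have $j\in\Gamma\cap D$.

If $i\in D$, then $w$ and $i$ are ancestors of each other, so $w\in\operatorname{scc}(I^*)$. No node is chosen twice, so there are at most $k_{\rm scc}$ such iterations.

If $i\notin D$, then step 6 separates $i$ from $j$. The number of cells that meet $\operatorname{dis}(I^*)$ increases by one. This number starts at one, never decreases, and is at most $k_{\rm dis}$. So there are at most $k_{\rm dis}-1$ such iterations. ∎

*Proof of Theorem 2.* The set $[p]$ is ancestral. While $z\neq0$, Lemma 2(b) supplies a node $w$ with positive score. Lemma 1 gives $w\notin E$. By Lemma 2(a), $w$ is a member of $\operatorname{dis}(I^*)$ or a parent of one. ∎

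## Appendix C. Proof of Worst-case Bounds

All systems in this appendix are centered Gaussian. A shift of size $t$ at $v$ gives the law $N(tA_{\cdot v},\Sigma)$, so it reveals nothing beyond $A_{\cdot v}$. Within each family, $\Sigma$ and $\delta$ are fixed.

### C.1 Two Search Lemmas

**Lemma 4.** *Fix a distribution over systems. Suppose that no strategy with at most $m/4-1$ experiments finds $I^*$ with probability above $1/3$, where $m\geq5$. On the disjoint union of $h$ independent draws, success probability $2/3$ requires at least $h(m-4)/12$ experiments in expectation.*

*Proof.* Let $Q$ be the expected total. Some copy receives at most $Q/h$ experiments in expectation. Solve that copy by simulating the others, and abort before its count exceeds $m/4-1$. By Markov's inequality,
$$\frac23-\frac{Q}{h(m/4-1)}\le\frac13 .$$
Rearranging gives the claim. ∎

**Lemma 5.** *Take a rooted tree whose leaves have depth at least $m-1$. Give each node $g$ an independent uniform index $s_g\in[m]$, and disclose the indices of the leaves. A probe $(g,t)$ tells whether $s_g=t$. If so, it also discloses the index of the parent of $g$, if there is one. With $Q\le m/4-1$ probes, the root's index is guessed with probability at most $1/3$.*

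*Proof.* Count the final guess as one more probe. Call a probe *lucky* if it succeeds at a node whose index was not yet disclosed. Given the history, each undisclosed index is uniform on the values not yet excluded, of which there are at least $m-Q$. So a lucky probe occurs with probability at most $(Q+1)/(m-Q)\le1/3$.

Without lucky probes, the least depth of a disclosed node falls by at most one per probe. Since $Q<m-1$, the root is undisclosed at the final guess, and that guess fails. ∎

### C.2 Proof of Lemma 3

(a) Take $k$ disjoint edges $u\to v$, with unit weights, unit noise variances and $\delta=(1,1)$ on each. Then $a^*=(1,0)$ on each edge. Reversing an edge while keeping $\Sigma$ changes this to $(1/2,1)$. Only an experiment on that edge detects the reversal.

(b) We give two families on $m$ nodes, each with $\Sigma=\mathrm{Id}$ and one target.

For confounding, choose $s$ uniformly. Put an edge of weight one from $s$ to every other node, and let $\Omega=WW^\top$ and $\delta=(1,\dots,1)$. Then $I^*=\{s\}$ and there is a single district. An experiment on $v\neq s$ moves only $X_v$.

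For feedback, fix $O\in SO(m)$ with all minors nonzero. Such a matrix exists because $SO(m)$ is a connected analytic manifold and each minor is nonzero at some signed permutation matrix in it. Choose a uniform permutation $\pi$. Let row $v$ of $W$ be row $\pi(v)$ of $O$ divided by $O_{\pi(v),v}$, and let $\Omega=\operatorname{diag}(O_{\pi(v),v}^{-2})$. All principal minors of $W$ are nonzero, and $A_{uv}=O_{\pi(v),u}O_{\pi(v),v}\ne0$. With $\delta$ equal to the first row of $O$, the target is $\pi^{-1}(1)$. An experiment on $v$ reveals at most $\pi(v)$.

In both families, the target stays uniform among the untouched nodes until it is hit. So $Q$ experiments find it with probability at most $(Q+1)/m$. Apply Lemma 4 with $h=k$. ∎

### C.3 Gadgets

A *gadget* consists of three things:

- a positive definite quadratic form $q$ in finitely many variables;
- a linear form $\eta$ of variance one under the density proportional to $e^{-q/2}$;
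- a family of orderings of the variables, called *configurations*.

In each configuration, Gram–Schmidt orthonormalization gives $q=\sum_v\ell_v^2$. The *row* $\ell_v$ is a linear form in $v$ and earlier variables, with a nonzero coefficient on $v$. Conversely, any decomposition of $q$ of this shape consists of these rows, up to signs.

Dividing each row by its coefficient on $v$ gives the noise terms of a Gaussian DAG model. The parents of $v$ are the other variables in $\ell_v$. Set $\delta=\operatorname{Cov}(X,\eta)$. Then all configurations have the same $\Sigma$ and $\delta$. Two facts follow.

- Write $\eta=\sum_v\theta_v\ell_v$, so that $\sum_v\theta_v^2=1$. Since $a^*_v=\operatorname{Cov}(\varepsilon_v,\eta)$, the targets are the nodes with $\theta_v\neq0$.
- Since $A_{\cdot v}=\operatorname{Cov}(X,\varepsilon_v)/\operatorname{Var}(\varepsilon_v)$, an experiment on $v$ reveals at most the row $\ell_v$.

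### C.4 The Path Gadget

Let $\tau_0,r_1,\tau_1,\dots,r_n,\tau_n$ be independent standard Gaussians. Put $\eta=\tau_0$ and define $2n+1$ variables
$$\alpha_t=r_t+\tau_t,\qquad \beta_t=\tau_0+\sum_{s<t}\alpha_s+r_t\quad(t\in[n]),\qquad \zeta=\tau_0+\sum_{s=1}^n\alpha_s .$$
For a nonempty set $F=\{f_1<\dots<f_l\}\subseteq[n]$, use the ordering
$$(\alpha_t)_{t\notin F},\quad \beta_{f_1},\dots,\beta_{f_l},\quad\zeta,\quad\alpha_{f_l},\dots,\alpha_{f_1},\quad(\beta_t)_{t\notin F}.$$

**Lemma 6.** *Put $f_0=0$. Up to normalization, the rows are as follows.*

| Variable | Row |
|---|---|
| $\alpha_t$, $t\notin F$ | $r_t+\tau_t$ |
| $\beta_{f_i}$ | $r_{f_i}+\tau_{f_{i-1}}$ |
| $\zeta$ | $\tau_{f_l}$ |
| $\alpha_{f_i}$ | $r_{f_i}-\tau_{f_{i-1}}$ |
| $\beta_t$, $t\notin F$ | $r_t-\tau_t$ |

*The targets are $\beta_{f_1}$ and $\alpha_{f_1}$.*

*Proof.* The listed vectors are pairwise orthogonal. It remains to check that every initial segment of the variables spans the same space as the corresponding listed vectors.

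Modulo the $\alpha_t$ with $t\notin F$, we have
$$\beta_{f_i}=\sum_{j\le i}(r_{f_j}+\tau_{f_{j-1}}),\qquad \zeta=\beta_{f_l}+\tau_{f_l}.$$
This settles the first three groups.

When $\alpha_{f_i}$ is reached, $\tau_{f_i}$ is already in the span, by downward induction on $i$. So adding $\alpha_{f_i}$ adds $r_{f_i}$. As $r_{f_i}+\tau_{f_{i-1}}$ is already present, this is the same as adding $r_{f_i}-\tau_{f_{i-1}}$. It also puts $\tau_{f_{i-1}}$ in the span, which continues the induction.

After the fourth group, the span contains $\tau_0$ and every $\alpha_s$. Adding $\beta_t$ then adds $r_t$, or equivalently $r_t-\tau_t$.

Finally, $2\tau_0=(r_{f_1}+\tau_0)-(r_{f_1}-\tau_0)$, which identifies the targets. ∎

An experiment on $\alpha_t$ or $\beta_t$ thus reveals only whether $t\in F$ and, if so, its predecessor in $F\cup\{0\}$. An experiment on $\zeta$ reveals $\max F$. Finding the targets means finding $\min F$.

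*Proof of Theorem 3(a).* Give $\zeta$ the index $n+1$. An adversary keeps a frontier $f$, initially $n+1$, and the set $R$ of unqueried indices below $f$.

It answers a query in $R$ by declaring the index absent from $F$. It answers a query at $f$ by naming $\max R$ as the predecessor, which becomes the new frontier. All other answers are already determined.

Each query removes at most one element of $R$, and every remaining element can still be $\min F$. So $n-1$ queries are needed. Run this adversary on each of $h$ disjoint copies. ∎

*Proof of Theorem 3(b), class 1.* Take $n=m^2$ and divide $[n]$ into $m$ consecutive blocks of size $m$. Let $F$ contain one uniform element of each block, independently.

View the blocks as a path rooted at the first block. An experiment on $\alpha_t$ or $\beta_t$ is then simulated by one probe of Lemma 5. An experiment on $\zeta$ reveals the index of the leaf. Apply Lemmas 5 and 4. ∎

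### C.5 The Ring Gadget

In the last proof, a target has about $m^2$ parents, and the cost is only of order $m$. To reach a cost proportional to the in-degree, we build a second gadget. It has $m$ configurations, and only $m$ designated variables reveal which one is in use. Section C.6 hides those variables.

Take variables $b_t,c_t$ for $t\in\mathbb Z_m$. Put $\Lambda=6m$ and
$$e_t=b_t+c_t,\qquad g_t=c_{t+1}-c_t-b_t,\qquad Y=\sum_tb_t=-\sum_tg_t .$$
The $2m$ forms $e_t,g_t$ are a basis, since $e_t+g_t=c_{t+1}$.

Fix $s\in\mathbb Z_m$ and let
$$G=\sum_{t\ne s}g_t=c_s-c_{s+1}-\sum_{t\ne s}b_t .$$
Then $g_s=-(Y+G)$ and $e_s=c_{s+1}+Y+G$. So the $m+1$ entries of
$$f_s=\sqrt\Lambda\,\big(Y,\ c_{s+1},\ (g_t)_{t\ne s}\big)$$
form a basis of the span of $e_s$ and all the $g_t$. In particular, $R_s=e_s^2+\sum_tg_t^2$ is a positive definite form in $f_s$. Expanding gives
$$\|f_s\|^2-R_s=(\Lambda-1)\sum_{t\ne s}\Big(g_t-\frac G{m-1}\Big)^2+\Big[\frac{\Lambda-1}{m-1}G^2+\Lambda Y^2+\Lambda c_{s+1}^2-(Y+G)^2-(c_{s+1}+Y+G)^2\Big].$$

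The two subtracted squares total at most $5(Y^2+c_{s+1}^2+G^2)$, and the three positive coefficients in the bracket exceed 5. So the bracket is positive definite in $(Y,c_{s+1},G)$. Complete the square in $Y$ first. This writes the bracket as three squares, of which only the first involves $Y$.

Listing that square first, we obtain a matrix $C_s$ with $m+2$ rows such that
$$\|f_s\|^2-R_s=\|C_sf_s\|^2 .\tag{4}$$
This matrix has three properties.

- $\|C_s\|<1$, because $R_s$ is positive definite.
- The column of $C_s$ belonging to $Y$ is nonzero exactly in its first entry.
- Each entry of $C_sf_s$ involves at most four of the variables $c_t$.

For each $s$, introduce a vector $u_s$ of $m+2$ new variables. Define
$$q=\sum_t(e_t^2+g_t^2)+\sum_s\|u_s-C_sf_s\|^2,\qquad \eta=Y/\sqrt m .$$
The squared forms in $q$ are a basis, so they are independent standard Gaussians. Hence $\eta$ has variance one. Configuration $s$ is the ordering
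$$u_s,\quad c_{s+1},b_{s+1},\ c_{s+2},b_{s+2},\ \dots,\ c_s,b_s,\quad (u_t)_{t\ne s}.$$

**Lemma 7.** *In configuration $s$, the rows are as follows.*

| Variable | Row |
|---|---|
| $u_{s,i}$ | a form in $u_{s,1},\dots,u_{s,i}$ |
| $c_{s+1}$ | $\sqrt\Lambda\,c_{s+1}$ minus a form in $u_s$ |
| $c_{t+1}$, $t\ne s$ | $\sqrt\Lambda\,g_t$ minus a form in $u_s$ |
| $b_t$, $t\neq s$ | $e_t$ |
| $b_s$ | $\sqrt\Lambda\,Y$ minus a nonzero multiple of $u_{s,1}$ |
| $u_{t,i}$, $t\ne s$ | $(u_t-C_tf_t)_i$ |

*The targets are $u_{s,1}$ and $b_s$, with $0$ and $m$ parents respectively.*

*Proof.* By (4),
$$R_s+\|u_s-C_sf_s\|^2=\|f_s-C_s^\top u_s\|^2+u_s^\top(\mathrm{Id}-C_sC_s^\top)u_s .$$
The last form is positive definite, since $\|C_s\|<1$. Its triangular decomposition gives the rows of $u_s$. The entries of $f_s-C_s^\top u_s$ give the rows of $b_s$ and of all the $c_t$. The remaining terms of $q$ give the other rows.

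Each listed row involves its own variable and otherwise only earlier ones. Finally, $Y$ is a combination of the rows of $b_s$ and $u_{s,1}$, with both coefficients nonzero. ∎

The rows of $b_t$ and $u_t$ are the same in all configurations $s\neq t$. So only the variables $c_t$ reveal $s$ without a correct guess. None of them is a parent of a target.

### C.6 Hiding a Variable

**Lemma 8.** *Let $c$ be a variable of a gadget $(q,\eta)$ that is never a target and does not occur in $\eta$. Suppose its row is always $\sqrt\Lambda\,c-L$, where the form $L$ in earlier variables may depend on the configuration. Let $(q',\eta')$ be a gadget on new variables.*

*Substitute $\eta'/\sqrt\Lambda$ for $c$ in $q$, and add $q'-\eta'^2$. The result is a gadget with the same $\eta$. Its configurations are pairs of configurations, with the inner ordering inserted in place of $c$.*

*The other outer rows change only by the substitution, and the targets are the outer targets. If $\eta'=\sum_v\theta'_v\ell'_v$ in the inner configuration, then the inner rows become $\ell'_v-\theta'_vL$.*

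*Proof.* Since $\sum_v\theta_v'^2=1$,
$$(\eta'-L)^2+q'-\eta'^2=q'-2L\eta'+L^2=\sum_v(\ell'_v-\theta'_vL)^2 .$$
So the new form is the sum of the squares of the stated rows. These rows are triangular in the combined ordering, with nonzero diagonal. Hence the new form is positive definite. The expansion of $\eta$ in the outer rows does not use the row of $c$, so it is unchanged. ∎

Only the rows of the inner targets depend on $L$. To learn what an experiment on $c$ would have revealed, a strategy must first find a target of the inner gadget. By Lemma 7, we may apply Lemma 8 successively to all the variables $c_t$ of a ring.

*Proof of Theorem 3(b), class 2.* In a ring, replace every $c_t$ by its own path gadget with $n=m^2$. Choose the ring's configuration uniformly. Draw each path configuration independently, as for class 1.

There are $m+m(m+2)+m(2m^2+1)\le3m^3$ variables. The two targets still have at most $m$ parents.

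Form a tree whose root is the ring, with the $m$ paths of blocks attached by their first blocks. By Lemmas 6 to 8, every experiment is simulated by at most one probe of Lemma 5. The targets determine the root's index. Apply Lemmas 5 and 4. ∎

*Proof of Theorem 3(b), class 3.* Let $\mathcal R_1$ be a ring. Let $\mathcal R_{j+1}$ be a ring in which every $c_t$ is replaced by a copy of $\mathcal R_j$. Then $\mathcal R_m$ is a complete $m$-ary tree of rings, of depth $m-1$, with $m^{O(m)}$ variables. Give each ring $g$ an independent uniform configuration $s_g$.

Consider a variable $b_t$ or $u_{t,i}$ of ring $g$. If $t\ne s_g$, its row is a fixed form. If $t=s_g$, its row depends only on $s_g$ and on the configuration of the parent ring. The variables $c_t$ survive only in leaf rings, and their rows depend only on the configuration of that leaf. So Lemmas 5 and 4 give the stated cost.

It remains to bound the in-degree. Each substitution replaces one variable $c_t$ by a multiple of the sum of $m$ variables. The numbers of parents in ring $g$ are therefore bounded as follows.

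- For $t\ne s_g$, the variable $b_t$ has at most $m$ parents, and $u_{t,i}$ has at most $m+4m$.
- A surviving $c_t$ has at most $m+4$ parents.
- For $t=s_g$, the variables $b_t$ and $u_{t,i}$ have at most $m+1$ parents in their own ring. They may also inherit the variables of one form $L$ from the parent ring, of which there are at most $m+1+(m+2)$.

Every total is at most $5m$. ∎

*Proof of Corollary 1.* Theorem 2 gives the upper bounds. For the lower bounds, we may add isolated nodes.

For $\Omega(kd)$, use class 3 with $m=\lfloor d/5\rfloor$.

For $\Omega(\min\{p,kd\})$, use part (a) with $h=\min\{\lfloor k/2\rfloor,\lfloor p/5\rfloor\}$ copies. Take the largest $n$ with $2n\le d$ and $h(2n+1)\le p$.

For $\Omega(\sqrt{kp})$, use class 1 with the largest $m$ such that $\lfloor k/2\rfloor(2m^2+1)\le p$. The condition $p\geq26k$ ensures $m\geq5$. ∎

## Appendix D. The Noisy Setting

*Proof of Proposition 1.* Use unit shifts, and replace $\Sigma$, $\delta$ and the columns of $A$ by their empirical estimates. Put $\lambda=\rho^2/(\kappa p)$, and modify Algorithm 1 in three places.

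- Let $U$ be the first prefix in which some estimated score exceeds $\lambda/2$. Choose a node $w$ with such a score.
- If there is no such prefix, output $\hat A_{EE}^{-1}\hat\delta_E$ on $E$.
- In step 6, use $D=\{u:|\hat A_{uw}|>\rho/2\}$.

Let $U$ be ancestral. If $I^*\cap U\subseteq E$, all true scores in $U$ vanish, by Lemma 1. Otherwise (3) shows that they sum to at least $\rho^2/\kappa$, so one of them is at least $\lambda$.

Suppose that all scores in ancestral sets have error below $\lambda/2$, and all total effects have error below $\rho/2$. By induction, the modified algorithm then makes only choices that the exact algorithm is allowed to make, and it stops exactly when $z=0$. So Theorems 1 and 2 apply to it.

We now bound these errors. For any $E$ and any ancestral $U$, the scores and the output are computed from $(\Sigma,\delta,A_{\cdot E})$ by a bounded number of sums, products and inversions. All inputs have norm at most $\kappa^3$. Only three matrices are inverted. With $F=[p]\setminus E$, they satisfy
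$$\|A_{EE}^{-1}\|=\|W_{EE}-W_{EF}W_{FF}^{-1}W_{FE}\|\le\kappa+\kappa^3,\qquad \|\Sigma_{UU}^{-1}\|\le\kappa^3,\qquad \|(H^\top\Sigma_{UU}^{-1}H)^{-1}\|\le\kappa .$$
The last bound holds because $H^\top\Sigma_{UU}^{-1}H$ is a principal submatrix of $\Omega_{UU}^{-1}$.

Recall that $\|\hat M^{-1}-M^{-1}\|\le2\|M^{-1}\|^2\|\hat M-M\|$ whenever $\|M^{-1}\|\,\|\hat M-M\|\le1/2$. Hence there is an absolute constant $C$ such that input errors of norm $\xi\le\kappa^{-C}$ cause errors of at most $\kappa^C\xi$ in the scores and the output. This bound is uniform in $E$ and $U$, so errors do not accumulate over iterations. Take $\xi=\kappa^{-C}\min\{1,\epsilon,\lambda,\rho\}/3$.

Imagine that the samples for all $p$ possible experiments are drawn in advance. Apply the standard tail bounds for Gaussian sample means and covariances to each entry, and take a union bound. With $\operatorname{poly}(p,\kappa,1/\xi,\log(1/\gamma))$ samples per distribution, $\hat\Sigma$, $\hat\delta$ and $\hat A$ all have error at most $\xi$ with probability at least $1-\gamma$. ∎
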